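\documentclass{article}
\usepackage{amsmath, amssymb}
\usepackage{hyperref}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\Lt{L^2([0,1])}
\def\eps{\varepsilon}
\DeclareMathOperator{\crs}{cr}
\DeclareMathOperator{\sgc}{sc}
\DeclareMathOperator{\dist}{dist}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\paragraph{Proof:}}{\hfill$\square$\par\medskip}

\begin{document}

\title{Optimal Clutter-Distortion Trade-offs for Nonlinear Andrews Plots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An Andrews plot draws each point of a Euclidean dataset as the graph of a function, and pays for its accuracy with crossings between the graphs. This work determines that price up to universal constants for every size $n$, dimension $d$, and distortion $D>1$, when the curves may depend on the data in any way. At distortion $1+\eps\leq 2$ in $\Lt$, the hardest datasets need on the order of $\min\{d,n,\eps^{-2}\log(2+\eps^2n)\}$ crossings per pair on average. The Johnson--Lindenstrauss bound is therefore optimal for crossings, which strengthens the theorems of Larsen--Nelson and Alon--Klartag that it is optimal for dimension. At distortion $D\geq2$, crossings and dimension behave differently: one plus the optimal number of crossings has order $1+D^{-2}\min\{d,\log n/\log D\}$, and a new nonlinear plot attains this. We also show that representing distances by the largest gap between curves can force exponentially many crossings.
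\end{abstract}

\section{Introduction}

A scatterplot cannot respect the distances in a high-dimensional dataset. By a packing argument, $n$ equidistant points already suffer distortion at least $c\sqrt n$ in the plane. Andrews \cite{andrews} avoids this loss by drawing $x\in\R^d$ as the graph of
\[
f_x(t)=x_1+x_2\sqrt2\cos(2\pi t)+x_3\sqrt2\sin(2\pi t)+\cdots .
\]
Distances in $\Lt$ are then exact, but two graphs may cross about $d$ times, and the picture becomes hard to read.

The work \cite{strawn} moves the curves into three dimensions to relieve this clutter, and leaves a quantitative treatment of clutter open. The work \cite{rs} of Rimerman and Strawn finds the smoothest linear isometries and adds a spectral penalty that is meant to suppress crossings. It also asks whether the resulting basis improves the behavior of the $L^\infty$ distance, which a viewer sees as the largest gap between two curves. Both papers optimize smoothness as a substitute for crossing counts, which are an established measure of clutter for parallel coordinates \cite{dk}. The question behind them is how few crossings are possible at a given accuracy, by any method.

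Dimension reduction supplies an upper bound, since data in $\R^m$ can be drawn with fewer than $m$ crossings per pair. For $0<\eps<1/2$, the least dimension that accommodates every $n$ points of $\R^d$ with distortion $1+\eps$ has order
\begin{align}
T(n,d,\eps)=\min\left\{d,\;n,\;\eps^{-2}\log(2+\eps^2n)\right\}.\label{eqT}
\end{align}
The upper bound is Jain's sharpening \cite{jain} of the Johnson--Lindenstrauss lemma \cite{jl}. The lower bound is due to Larsen and Nelson \cite{ln} and Alon and Klartag \cite{ak}.

These lower bounds do not apply to crossings, because curves that rarely cross can span a space of any dimension. For example, $n$ disjoint bumps draw $n$ equidistant points exactly, with one crossing per pair. The hard datasets of \cite{ln} consist of $O(\eps^{-2})$-sparse vectors, so they too can be drawn exactly with only $O(\eps^{-2})$ crossings per pair.

\subsection{Our Contributions}

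Let $K_p(n,d,D)$ be one plus the mean number of crossings per pair needed to draw the hardest $n$ points of $\R^d$ with distortion $D$ in $L^p([0,1])$. No linearity or smoothness is imposed. Theorems \ref{thmSmall} and \ref{thmLarge} determine $K_2$ throughout its range:
\[
K_2(n,d,D)\asymp
\begin{cases}
T(n,d,\eps) & \text{if } D=1+\eps\leq2,\\[4pt]
1+\dfrac{1}{D^2}\min\left\{d,\dfrac{\log n}{\log D}\right\} & \text{if } D\geq2.
\end{cases}
\]

The first line says that, in the worst case, reducing the dimension and then drawing a classical Andrews plot is optimal among all ways of drawing curves. Its lower bound contains those of \cite{ln,ak}. We construct a dataset on which every accurate plot is nearly linear, and show that few crossings then force the plot to have nearly low rank. An encoding argument in the spirit of \cite{ln,ak} rules this out.

The second line says that curves eventually do much better than dimension suggests. Equidistant points need dimension at least $c\log n/\log D$ at distortion $D$, while the number of crossings falls by a further factor of $D^2$ for every dataset. Our construction gives each point a few soft addresses in a tree and draws the point only at those addresses. Two distant points share a subcritical branching process of addresses, so they rarely cross. To gain the factor $\log D$, we adapt a recent argument of Spalding-Jamieson \cite{sj} for embeddings into the line.

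Finally, Corollary \ref{corGrid} treats the largest gap. On a grid in $\R^d$, distortion $D$ in $L^\infty$ forces $c\exp(cd/D^2)$ crossings. In the setting of the question in \cite{rs}, no basis and no nonlinear method achieves $L^\infty$ distortion $o(\sqrt{d/\log d})$ on all datasets with a number of crossings polynomial in $d$.

\subsection{Organization}

Section 2 proves Theorem \ref{thmTool}, the tool behind all of our lower bounds, and applies it to grids. Section 3 treats small distortion and Section 4 treats large distortion. Section 5 illustrates the results, and Section 6 lists open problems.

\subsection{Notation}

A dataset $X$ is a list of $n\geq2$ points in $\R^d$, with repetitions allowed. In expectations, $x,y,z$ are independent uniform entries of the list, and $L^2(X)$ refers to the uniform probability measure $\mu$ on the entries. We write $|\cdot|$ for Euclidean norms. The letters $c,C$ denote positive universal constants that may change from line to line, and $\asymp$ denotes equality up to such constants.

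A {\bf plot} is any map $x\mapsto f_x$ from the data points to real $L^p([0,1])$. It has distortion at most $D$ if, after a rescaling that we always make,
\[
|x-y|\leq\|f_x-f_y\|_p\leq D|x-y|\quad\text{for all }x,y\in X.
\]
Two functions {\bf cross} on an interval if their difference is neither nonnegative almost everywhere nor nonpositive almost everywhere on it. The number of sign changes $\sgc(g)\in[0,\infty]$ is the least number of points that cut $[0,1]$ into intervals on which $g$ does not cross $0$. We set
\[
\crs(f)=\E\,\sgc(f_x-f_y),\qquad K_p(n,d,D)=1+\sup_X\inf_f\crs(f),
\]
where $f$ ranges over plots with distortion at most $D$ in $L^p$. If whole copies of a list $\Omega$ make up a fraction $a$ of $X$, then
\begin{align}
\crs(f|_\Omega)\leq a^{-2}\crs(f).\label{eqPad}
\end{align}
For $D\geq2$ we abbreviate $d_*=\min\{d,\log n/\log D\}$.

We identify $\R^m$ isometrically with step functions on $m$ equal intervals. Then $\sgc(v)\leq m-1$ counts the sign changes of the nonzero entries of $v$.

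Besides Hoeffding's inequality and basic properties of entropy, we use the following results.
\begin{enumerate}
\item For $0<\eps<1/2$, every dataset embeds with distortion $1+\eps$ in dimension at most $CT(n,d,\eps)$ \cite{jain}. For fixed $\eps$, this dimension is $O(\log n)$ \cite{jl}.
\item A Lipschitz map from a subset of a Euclidean space into $\ell_2^m$ or $\ell_\infty^m$ extends to the whole space with the same constant (Kirszbraun, McShane).
\item A centered $1$-Lipschitz function of a uniform point of $[0,1]^d$ is subgaussian with a universal constant. A $1$-Lipschitz function on a Euclidean product of copies of $S^{M-1}$ exceeds its mean by $t$ with probability at most $e^{-(M-1)t^2/2}$. An $l\times d$ standard Gaussian matrix has norm at most $C(\sqrt l+\sqrt d)$ with probability at least $7/8$. See \cite{ledoux}.
\item A stationary reversible Markov chain on a dataset satisfies $\E|x_i-x_0|^2\leq i\,\E|x_1-x_0|^2$ \cite{ball}.
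\end{enumerate}

\section{From Crossings to Dimension}

In this section we show that a plot with $k$ crossings per pair behaves, on average, like a map into $O(k+1)$ dimensions. Lemma \ref{lemCut} first cuts the plot into pieces on which the curves are nearly ordered.

\begin{lemma}\label{lemCut}
If $\crs(f)=k<\infty$ and $\theta>0$, then $[0,1]$ can be cut into at most $k/\theta+1$ intervals, on each of which $f_x$ and $f_y$ cross with probability at most $\theta$.
\end{lemma}

\begin{proof}
For each ordered pair of entries, mark the cut points in the definition of $\sgc(f_x-f_y)$, and give each mark mass $n^{-2}$. The total mass is $k$. Cut $[0,1]$ where the cumulative mass first reaches $\theta,2\theta,\ldots$. Each resulting open interval has mass at most $\theta$, and it contains a mark of every pair that crosses on it.
\end{proof}

We call a subspace $\Lambda\subset L^2(X)$ {\bf $(\eta,\delta)$-spread} if $\|1_Bg\|\leq\delta\|g\|$ whenever $g\in\Lambda$ and $\mu(B)\leq\eta$. Operators on $L^2(X)$ act on a plot through the variable $x$.

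\begin{theorem}\label{thmTool}
Let $f$ be a plot in $L^p([0,1])$, where $1\leq p\leq\infty$, and suppose $\crs(f)=k<\infty$.
\begin{enumerate}
\item[(a)] There are $m\leq12k+2$ and a $1$-Lipschitz map $G:L^p([0,1])\to\ell_p^m$ with
\[
\E\|G(f_x)-G(f_y)\|_p\geq\tfrac1{24}\,\E\|f_x-f_y\|_p.
\]
\item[(b)] Let $p=2$, and let $P$ be the orthogonal projection onto an $(\eta,\delta)$-spread subspace. There is a subspace $V\subset\Lt$ of dimension at most $C(\eta,\delta)(k+1)$ with
\[
\E\dist((Pf)_x,V)^2\leq4\delta^2\,\E\|f_x\|_2^2.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), take the intervals of Lemma \ref{lemCut} with $\theta=1/6$. On such an interval $I$, three random curves are pairwise noncrossing, and hence totally ordered, with probability at least $1/2$. By symmetry, $\Pr(f_x\leq f_y\leq f_z\text{ on }I)\geq1/12$. So some fixed entry $y_I$ satisfies
\[
\Pr(f_x\leq f_{y_I}\text{ on }I)\geq\tfrac1{12}\quad\text{and}\quad\Pr(f_x\geq f_{y_I}\text{ on }I)\geq\tfrac1{12}.
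\]
Let $h$ equal $f_{y_I}$ on each $I$, and put
\[
G(g)=\left(\|(g-h)_+\|_{L^p(I)},\;\|(g-h)_-\|_{L^p(I)}\right)_I.
\]
Since $|a_+-b_+|+|a_--b_-|=|a-b|$, the map $G$ is $1$-Lipschitz. Also $\|G(g)\|_p=\|g-h\|_p$. Each coordinate of $G(f_y)$ vanishes with probability at least $1/12$, so $\E_y|G_i(f_x)-G_i(f_y)|\geq G_i(f_x)/12$. Jensen's inequality and the triangle inequality give
\[
\E\|G(f_x)-G(f_y)\|_p\geq\tfrac1{12}\E\|f_x-h\|_p\geq\tfrac1{24}\E\|f_x-f_y\|_p.
\]

For (b), choose $\theta>0$ and an integer $q$ with $2\eta^{-1/2}(2\sqrt\theta+1/q)^{1/2}\leq\delta$, and apply Lemma \ref{lemCut}. For each interval $I$, order the entries by $\int_If_x$, breaking ties arbitrarily. If $x$ precedes $y$ and their curves do not cross on $I$, then $f_x\leq f_y$ almost everywhere on $I$. Let $S_I\subset L^2(X)$ be spanned by the indicators of the last $\lfloor jn/q\rfloor$ entries for $1\leq j\leq q$. This space contains the constants.

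Fix $t\in I$ outside a null set and write $g(x)=f_x(t)$. Let $A=\{g>s\}$, and let $A^*$ be the final segment of the order that has the same size. Every entry of $A\setminus A^*$ crosses every entry of $A^*\setminus A$ on $I$, so $\mu(A\triangle A^*)\leq2\sqrt\theta$. Therefore
\[
\dist(1_A,S_I)^2\leq2\sqrt\theta+1/q.
\]
Let $g_\tau$ be $g$ clipped to $[-\tau,\tau]$, where $\tau=\eta^{-1/2}\|g\|$. The formula $g_\tau=-\tau+\int_{-\tau}^\tau1_{\{g>s\}}\,ds$ gives $\dist(g_\tau,S_I)\leq\delta\|g\|$. The remainder $g-g_\tau$ has norm at most $\|g\|$ and is supported on a set of measure at most $\eta$. By duality and the spread condition, $\|P(g-g_\tau)\|\leq\delta\|g\|$. Hence $\dist(Pg,PS_I)\leq2\delta\|g\|$.

Let $Q$ be the orthogonal projection onto $\sum_IPS_I$. Integrating in $t$ yields $\E\|(Pf)_x-(QPf)_x\|_2^2\leq4\delta^2\E\|f_x\|_2^2$. The functions $(QPf)_x$ span a space $V$ of dimension at most $\operatorname{rank}Q\leq q(k/\theta+1)$.
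\end{proof}

\paragraph{Discussion} Disjoint bumps are far from every low-dimensional subspace, even though they cross only once. This is why the map in (a) is nonlinear and why (b) needs the spread condition.

\subsection{Crossings forced by a grid}

We now combine part (a) with concentration of measure. For maps into the line, a lower bound of this type appears in \cite{mr}.

\begin{corollary}\label{corGrid}
For $D\geq2$, we have $K_2(n,d,D)\geq c(1+d_*/D^2)$ and
\[
c\exp(cd_*/D^2)\leq K_\infty(n,d,D)\leq CD^2\exp\left(C\min\{d,\log n\}/D^2\right).
\]
\end{corollary}

\begin{proof}
Set $q=\lceil200D\rceil$ and $d'=\min\{d,\lfloor\log n/\log q\rfloor\}$, so that $d'+1\geq cd_*$. Since $K_p\geq1$, we may assume $d'\geq1$. Let $\Omega$ consist of the centers of the $q^{d'}$ congruent subcubes of $[0,1]^{d'}$. Copies of $\Omega$ can fill at least half of a dataset of size $n$, so by (\ref{eqPad}) it suffices to consider a plot $f$ of $\Omega$.

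For $p\in\{2,\infty\}$, extend the map $x\mapsto G(f_x)$ from Theorem \ref{thmTool}(a) to a $D$-Lipschitz map $g$ on the cube. Let $\xi,\xi'$ be independent and uniform in the cube, and let $x,y$ be the centers of their subcubes. Each coordinate of $x-y$ has mean absolute value at least $1/4$, so $\E|x-y|\geq\sqrt{d'}/4$. Thus
\[
\frac{\sqrt{d'}}{96}\leq\E\|g(x)-g(y)\|_p\leq\E\|g(\xi)-g(\xi')\|_p+\frac{D\sqrt{d'}}{q}.
\]
The $m$ coordinates of $g(\xi)-g(\xi')$ are centered and subgaussian with constant $CD$. The last expectation is therefore at most $CD\sqrt m$ if $p=2$, and at most $CD\sqrt{\log(2m)}$ if $p=\infty$. Since $m\leq12\crs(f)+2$, both lower bounds follow.

For the upper bound, reduce to dimension $l\leq C\min\{d,\log n\}$ with distortion $4/3$. Split the coordinates into at most $b=\lfloor D^2/4\rfloor$ blocks of size at most $\lceil l/b\rceil$. In each block, record the inner products with a $1/4$-net of the unit sphere. This linear map has at most $b\,9^{\lceil l/b\rceil}$ coordinates, and it sends $z$ to a vector whose maximum norm lies between $3|z|/(4\sqrt b)$ and $|z|$. The total distortion is at most $D$.
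\end{proof}

\section{Optimal Plots with Small Distortion}

We prove Theorem \ref{thmSmall} in this section. The hard dataset is built from a frame of Kashin type. The next lemma is a form of the uncertainty principle of \cite{lv}, and we include its short proof.

\begin{lemma}\label{lemFrame}
For each $\delta\in(0,1)$ there are an integer $J\geq1000$ and $\eta>0$ with the following property. For every $M\geq1$, there is a concatenation $w_1,\ldots,w_{JM}$ of $J$ orthonormal bases of $\R^M$ such that
\[
\sum_{i\in B}\langle z,w_i\rangle^2\leq\delta^2J|z|^2\quad\text{whenever }z\in\R^M\text{ and }|B|\leq\eta JM.
\]
\end{lemma}

\begin{proof}
Take $\eta=\delta^4/768$ and $J\geq\max\{1000,144/\delta^2\}$. The case $M=1$ is immediate. Otherwise choose the bases independently and uniformly, and consider the seminorm $\Phi(z)=\max_B(\sum_{i\in B}\langle z,w_i\rangle^2)^{1/2}$. For a fixed unit vector $z$, Cauchy--Schwarz gives
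\[
\E\Phi(z)^4\leq\eta JM\sum_i\E\langle z,w_i\rangle^4\leq3\eta J^2.
\]
Moreover, $\Phi(z)$ is a $1$-Lipschitz function of $J$ independent uniform points of $S^{M-1}$. So $\Phi(z)>\delta\sqrt J/4+3$ has probability at most $e^{-9M/4}<5^{-M}$. A union bound over a $1/2$-net of size at most $5^M$ gives bases for which $\Phi\leq2(\delta\sqrt J/4+3)\leq\delta\sqrt J$ on the sphere.
\end{proof}

Fix a small universal constant $\delta$, to be determined in Lemma \ref{lemCode}, and take $J,\eta,w_i$ from Lemma \ref{lemFrame}. For integers $M,L\geq1$, put $U=\{\pm L^{-1/2}\}^L$ and define the lists
\[
\Omega=(w_i\otimes u)_{i\leq JM,\,u\in U},\qquad\Omega_1=(w_i\otimes u)_{i\leq M,\,u\in U}
\]
of unit vectors in $\R^{ML}$. Set
\[
N=JM2^L,\qquad\gamma=\frac{\delta^2}{J\sqrt M}.
\]
We call a plot {\bf accurate} on a list if $|\langle f_x,f_y\rangle-\langle x,y\rangle|\leq\gamma$ for all entries $x,y$, equal or not. A subspace $V\subset\Lt$ {\bf captures} $f$ if $\dist(f_x,V)\leq100\delta$ for at least $99\%$ of the entries of $\Omega_1$.

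The proof of the theorem uses two lemmas that we defer. Lemma \ref{lemRigid} says that few crossings imply capture by a small subspace. Lemma \ref{lemCode} adds points that make such capture impossible.

\begin{theorem}\label{thmSmall}
For all $n\geq2$, $d\geq1$, and $0<\eps\leq1$,
\[
K_2(n,d,1+\eps)\asymp\min\left\{d,\;n,\;\eps^{-2}\log(2+\eps^2n)\right\}.
\]
\end{theorem}

\begin{proof}
Write $T$ for the quantity (\ref{eqT}). The upper bound follows from \cite{jain}, applied with $\min\{\eps,1/4\}$.

Put $\eps_0=\delta^2/(6J)$. If $\eps>\eps_0$, then $T\leq C\min\{d,\log n\}$, and Corollary \ref{corGrid} with $D=2$ gives the lower bound. If $n<6J$, it follows from $K_2\geq1$. In the remaining case, set
\[
M=\left\lfloor\min\left\{\frac{\eps_0^2}{\eps^2},\;d,\;\frac n{6J}\right\}\right\rfloor,\qquad
L=\left\lfloor\min\left\{\frac dM,\;\log_2\frac n{3JM}\right\}\right\rfloor.
\]
Then $M,L\geq1$, $ML\leq d$, and $N\leq n/3$. We also have $ML\geq cT$. This is clear if the first minimum is attained by $d$ or $n/(6J)$. Otherwise it follows from $M\asymp\eps^{-2}$ and $n/(3JM)\geq\max\{2,\eps^2n/(3J)\}$. In particular, we may assume $\delta ML\geq1$.

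Let $X$ consist of $\lfloor n/(3N)\rfloor$ copies of $\Omega$, the list $Y$ of Lemma \ref{lemCode}, and enough copies of the origin to reach size $n$. There is at least one copy of the origin, and the copies of $\Omega$ fill at least $1/6$ of $X$.

Let $f$ be a plot of $X$ with distortion $1+\eps$. Subtracting $f_0$ from every curve changes neither distances nor crossings, so assume $f_0=0$. Squared distances have relative error between $0$ and $3\eps$. By polarization, inner products have error at most $6\eps\leq\gamma$, so $f$ is accurate. Lemma \ref{lemRigid} and (\ref{eqPad}) give a capturing subspace of dimension at most $C(\crs(f)+1)$. By Lemma \ref{lemCode}, this dimension exceeds $\delta ML\geq cT$.
\end{proof}

It remains to prove the two lemmas.

\begin{lemma}\label{lemRigid}
If $f$ is accurate on $\Omega$, then it is captured by a subspace of dimension at most $C(\delta)(\crs(f|_\Omega)+1)$.
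\end{lemma}

\begin{proof}
Write $f_{i,u}$ for the curve of $w_i\otimes u$. Let $P_1$ be the orthogonal projection, in the variable $i$, onto the functions $i\mapsto\langle z,w_i\rangle$. Let $P_2$ be the orthogonal projection, in the variable $u$, onto the linear functions. They commute, and $P=P_1P_2$ projects onto the space $\Lambda$ of linear functions on $\Omega$.

We first show that $f$ is nearly linear. Fix $u$. Since $\E\,w_iw_i^T=I/M$, we have $\E\langle w_i,w_j\rangle^2=1/M$ and $\E|\langle w_i,w_j\rangle|\leq M^{-1/2}$. Hence
\[
\E_i\|(P_1f)_{i,u}\|^2=M\,\E_{i,j}\langle w_i,w_j\rangle\langle f_{i,u},f_{j,u}\rangle\geq1-\gamma\sqrt M.
\]
As $\|f_{i,u}\|^2\leq1+\gamma$, this gives $\E\|f-P_1f\|^2\leq2\gamma\sqrt M$.

Now fix $i$, and let $W_j$ be the squared norm of the degree $j$ part of the Walsh expansion of $u\mapsto f_{i,u}$. Averaging $\langle f_{i,u},f_{i,u'}\rangle$ over pairs whose coordinates are independently $\tau$-correlated gives
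\[
\Big|\sum_j\tau^jW_j-\tau\Big|\leq\gamma\quad\text{for }0\leq\tau\leq1.
\]
Put $W=\sum_{j\geq2}W_j$. The values $\tau=0,1,1/2$ yield
\[
W_0\leq\gamma,\qquad W_0+W_1+W\leq1+\gamma,\qquad W_0+\tfrac12W_1+\tfrac14W\geq\tfrac12-\gamma.
\]
So $W\leq8\gamma$ and $\E\|f-P_2f\|^2\leq9\gamma$. Altogether,
\begin{align}
\E\|f-Pf\|^2\leq11\gamma\sqrt M=11\delta^2/J.\label{eqLin}
\end{align}

Next we show that $\Lambda$ is $(\eta\delta^4/3,2\delta)$-spread. Let $g\in\Lambda$ and $\mu(B)\leq\eta\delta^4/3$. Call $u$ heavy if $(i,u)\in B$ for more than $\eta JM$ indices $i$. By Lemma \ref{lemFrame}, the other values of $u$ contribute at most $\delta^2\|g\|^2$ to $\|1_Bg\|^2$. The heavy values have measure at most $\delta^4/3$. For each $i$ we have $\E_ug^4\leq3(\E_ug^2)^2$, so by Cauchy--Schwarz they also contribute at most $\delta^2\|g\|^2$.

Theorem \ref{thmTool}(b) now gives a subspace $V$ of the required dimension with $\E\dist(Pf,V)^2\leq32\delta^2$ on $\Omega$. The function $\dist((Pf)_x,V)^2$ is a quadratic form in $x$, and the lists $\Omega$ and $\Omega_1$ have the same second moments. So the same bound holds on $\Omega_1$. Since $\Omega_1$ is a fraction $1/J$ of $\Omega$, inequality (\ref{eqLin}) shows that the mean of $\dist(f_x,V)^2$ on $\Omega_1$ is at most $2(32+11)\delta^2<100\delta^2$. By Markov's inequality, $V$ captures $f$.
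\end{proof}

The next proof describes each curve with few bits. It uses randomized rounding, as in \cite{ak}, for the component in $V$, and random hyperplanes, as in \cite{charikar}, for the remainder.

\begin{lemma}\label{lemCode}
Suppose $\delta$ is a sufficiently small universal constant and $\delta ML\geq1$. There is a list $Y$ of $N$ unit vectors in $\R^{ML}$ such that no plot accurate on $\Omega\cup Y$ is captured by a subspace of dimension at most $\delta ML$.
\end{lemma}

\begin{proof}
Put $r=\lceil\delta ML\rceil$ and $\sigma=\sqrt{\delta/(ML)}$, so that $\delta\leq\sigma\sqrt r\leq2\delta$. A {\bf label} is a pair $(v,s)$ with $v\in\sigma\Z^r$, $|v|\leq3$, and $s\in\{\pm1\}^r$. By comparing volumes, there are at most $(C/\delta)^r$ labels. The {\bf score} of two labels is
\[
\langle v,v'\rangle+200\delta\cos\left(\frac\pi r\,\#\{j:s_j\neq s_j'\}\right).
\]
A {\bf record} consists of a set of ``good'' entries of $\Omega_1$, a label for each entry of $\Omega_1$, and a label for each index $a\leq N$. For small $\delta$, the number of records is at most
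\[
\exp(C\delta\log(1/\delta)NML)\leq\exp(NML/16).
\]
A record determines guesses $\hat u_{a,i}\in U$ for $a\leq N$ and $i\leq M$. Namely, among the good entries $w_i\otimes u$, we choose one whose label has the largest score with the label of $a$. Ties and empty choices are resolved by a fixed rule.

Choose independent uniform $u_{a,i}\in U$, and let $Y$ consist of the unit vectors
\[
y_a=\frac1{\sqrt M}\sum_{i\leq M}w_i\otimes u_{a,i}.
\]
Then $\langle y_a,w_i\otimes u\rangle=\langle u_{a,i},u\rangle/\sqrt M$ for $i\leq M$. We may fix a choice with the following properties.
\begin{enumerate}
\item[(i)] For every record, the average of $\langle\hat u_{a,i},u_{a,i}\rangle$ is less than $1/2$.
\item[(ii)] For every set containing at most $1\%$ of $\Omega_1$, at most $10\%$ of the pairs $(a,i)$ have $w_i\otimes u_{a,i}$ in that set.
\end{enumerate}
Indeed, for a fixed record, the average in (i) is a mean of $NML$ independent signs. By Hoeffding's inequality and a union bound, (i) fails with probability at most $e^{NML/16}e^{-NML/8}<1/2$. Likewise, (ii) fails with probability at most $2^{N/J}e^{-NM/100}<1/2$.

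Suppose that $f$ is accurate and is captured by $V$, with $\dim V\leq r$. Enlarge $V$ to dimension $r$, identify it with $\R^r$, and let $\Pi$ be the orthogonal projection onto it. We build a random record. Declare $x\in\Omega_1$ good if $\|f_x-\Pi f_x\|\leq100\delta$.

For each entry $z$ of $\Omega_1$ or $Y$, obtain $v_z$ by rounding the coordinates of $\Pi f_z$ to adjacent multiples of $\sigma$, independently and without bias. Then $|v_z|\leq3$. Apply Hoeffding's inequality to each term of
\[
\langle v_x,v_y\rangle-\langle\Pi f_x,\Pi f_y\rangle=\langle v_x-\Pi f_x,v_y\rangle+\langle\Pi f_x,v_y-\Pi f_y\rangle.
\]
For $x\in\Omega_1$ and $y\in Y$, this difference exceeds $1/(40\sqrt M)$ in absolute value with probability at most $4e^{-cL/\delta}$.

For good $x$ and for $y\in Y$, the vectors $(f_x-\Pi f_x)/(100\delta)$ and $f_y/2$ have norm at most $1$. Complete them to unit vectors $\tilde x$ and $\tilde y$, using one new orthogonal direction for all $x$ and another for all $y$. Then
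\[
\langle f_x,f_y\rangle=\langle\Pi f_x,\Pi f_y\rangle+200\delta\langle\tilde x,\tilde y\rangle.
\]
Take $r$ independent standard Gaussian vectors in the span of these unit vectors, and let $s_z$ list the signs of their inner products with $\tilde z$. Entries that are not good receive arbitrary strings. Each bit of $s_x$ differs from that of $s_y$ with probability $\pi^{-1}\arccos\langle\tilde x,\tilde y\rangle$. So the second term of the score is within $1/(40\sqrt M)$ of $200\delta\langle\tilde x,\tilde y\rangle$, except with probability $2e^{-cr/(\delta^2M)}\leq2e^{-cL/\delta}$.

For small $\delta$ we have $6e^{-cL/\delta}\leq2^{-L}/100$ and $\gamma\leq1/(20\sqrt M)$. Thus, for each $(a,i)$, with probability at least $0.99$ every good entry $w_i\otimes u$ has a score with $y_a$ within $1/(10\sqrt M)$ of $\langle u_{a,i},u\rangle/\sqrt M$. Fix a record for which this holds for at least $99\%$ of the pairs $(a,i)$.

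By (ii), for at least $89\%$ of the pairs it holds and $w_i\otimes u_{a,i}$ is good. For these pairs, $\langle\hat u_{a,i},u_{a,i}\rangle\geq0.8$. The average over all pairs is then at least $0.89\cdot0.8-0.11>1/2$, which contradicts (i).
\end{proof}

\section{Optimal Plots with Large Distortion}

We now construct plots that match Corollary \ref{corGrid} in $\Lt$. We need two simple maps. The first is the outer extension device of \cite{mmmr}.

\begin{lemma}\label{lemExt}
Let $S\subset\R^d$, and suppose $G:S\to\R^l$ satisfies $|x-y|\leq|G(x)-G(y)|\leq A|x-y|$. Then $G$ has an $A$-Lipschitz extension to $\R^d$, and there is a $(1+A)$-Lipschitz map $H:\R^d\to\R^d$ that vanishes on $S$ and satisfies
\[
|x-y|\leq|G(x)-G(y)|+|H(x)-H(y)|\quad\text{for all }x,y\in\R^d.
\]
\end{lemma}

\begin{proof}
Extend $G$ by Kirszbraun's theorem, and extend the inverse of $G|_S$ to a $1$-Lipschitz map $G':\R^l\to\R^d$. Set $H(x)=x-G'(G(x))$.
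\end{proof}

The second map makes vectors nonnegative and flat.

\begin{lemma}\label{lemFlat}
There is a universal integer $J_0$ such that, for every $d$, some map $h:\R^d\to[0,\infty)^{J_0d}$ satisfies
\[
\tfrac12|z-z'|\leq|h(z)-h(z')|\leq C|z-z'|\quad\text{and}\quad\|h(z)\|_\infty\leq C|z|/\sqrt d.
\]
\end{lemma}

\begin{proof}
Apply Lemma \ref{lemFrame} with $\delta=1/2$ and $M=d$. Clip each coordinate of the isometric image $(\langle z,w_i\rangle/\sqrt J)_i$ at the level $|z|\sqrt{2/(\eta Jd)}$. The resulting map is $C$-Lipschitz. At most $\eta Jd/2$ coordinates are changed for each $z$, so the coordinates changed for neither $z$ nor $z'$ carry at least $3/4$ of $|z-z'|^2$. Let $h(z)$ list the positive and negative parts of the clipped coordinates. This last step does not increase squared distances, and it reduces them by a factor of at most $2$.
\end{proof}

The proof of Theorem \ref{thmLarge} also uses Lemma \ref{lemGauss}, an estimate for Gaussian matrices that we prove afterwards.

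\begin{theorem}\label{thmLarge}
For all $n\geq2$, $d\geq1$, and $D\geq2$,
\[
K_2(n,d,D)\asymp1+\frac1{D^2}\min\left\{d,\;\frac{\log n}{\log D}\right\}.
\]
\end{theorem}

\begin{proof}
Corollary \ref{corGrid} gives the lower bound. For bounded $D$, the upper bound follows from the Johnson--Lindenstrauss lemma. It therefore suffices to construct a plot with distortion $CD$, and we may assume $d\leq C\log n$.

Put $m=\lceil d_*/D^2\rceil\leq d$. Let $\nu\geq1$ be the least integer for which $b=2^\nu$ satisfies $mb\geq d$. Then $mb\leq2d$ and $b\leq CD^3$. Our goal is a mean of at most $Cm$ crossings.

\medskip\noindent{\it Landmarks.} Let $S$ consist of $b^6$ independent random entries of $X$, and put $\rho(x)=\dist(x,S)$. Given $x$, the entry $y$ and the landmarks are exchangeable. So we can fix $S$ such that
\begin{align}
\Pr(|x-y|<\rho(x))\leq b^{-6}.\label{eqNear}
\end{align}
Embed $S$ with distortion $2$ in dimension $l\leq C\log b$, and take $G,H$ from Lemma \ref{lemExt}. Then $|H(x)|\leq3\rho(x)$. We draw $G$ and $H$ separately.

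For a unit vector $w\in\R^l$, define a linear map into $\R^{2l}$ by
\[
z\mapsto(z,-z)/\sqrt2+l^{3/2}\langle w,z\rangle(1,\ldots,1).
\]
The two summands are orthogonal, so the image has norm between $|z|$ and $2l^2|z|\leq CD|z|$. It has no sign changes unless $|\langle w,z\rangle|<l^{-3/2}|z|$, which has probability at most $C/l$ for uniform $w$. For a suitable $w$, composing this map with $G$ gives a plot $F_1$ with $\crs(F_1)\leq C$.

Split the coordinates of $h(H(x))$ into $m$ blocks $H_1(x),\ldots,H_m(x)$ of length at most $J_0b$. These blocks are nonnegative, and Lemma \ref{lemFlat} gives
\begin{align}
|H_i(x)|^2\leq C\rho(x)^2/m.\label{eqBlock}
\end{align}

\medskip\noindent{\it Addresses.} For $j\in\Z$, let $\psi_j(t)=\cos(\pi(t-j)/2)$ if $|t-j|<1$, and let $\psi_j(t)=0$ otherwise. The vector $\psi(t)\in\ell^2(\Z)$ is nonnegative, has norm $1$, and has at most two nonzero entries, which are adjacent. The map $\psi$ is $(\pi/2)$-Lipschitz.

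Let $\Gamma$ be a standard Gaussian matrix with rows $g_{i,a}\in\R^d$, for $i\leq m$ and $a\leq\nu$. Take independent uniform shifts $\theta_{i,a,s}\in[0,32)$ for $s\in\Z$. When $\rho(x)>0$, consider the unit vector indexed by $(s,j_1,\ldots,j_\nu)\in\Z^{\nu+1}$ with entries
\begin{align}
\psi_s(\log_2\rho(x))\prod_{a=1}^\nu\psi_{j_a}\left(2^{6-s}\langle g_{i,a},x\rangle+\theta_{i,a,s}\right).\label{eqAddr}
\end{align}
Reduce every index modulo $32$, and call the result $\phi_i(x)$. Distinct nonzero entries land in distinct positions. The reduction thus amounts to taking the norm of each residue class, so it does not increase distances. When $\rho(x)=0$ we have $H_i(x)=0$, and we let $\phi_i(x)$ be any nonnegative unit vector. Define
\[
F_2(x)=\bigoplus_{i=1}^m\phi_i(x)\otimes H_i(x).
\]
Order the coordinates lexicographically by $i$, then by the word $(s,j_1,\ldots,j_\nu)$, and then by the position in $H_i$. There are at most $Cmb^6$ coordinates.

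\medskip\noindent{\it Distortion.} Since $\langle\phi_i(x),\phi_i(y)\rangle\leq1$ and $\langle H_i(x),H_i(y)\rangle\geq0$, expanding the square gives
\begin{align}
|F_2(x)-F_2(y)|^2\geq\sum_i|H_i(x)-H_i(y)|^2\geq\tfrac14|H(x)-H(y)|^2.\label{eqLow}
\end{align}
For the other direction, suppose $\rho(y)\leq\rho(x)$, and write the $i$th summand of $F_2(x)-F_2(y)$ as
\[
\phi_i(x)\otimes(H_i(x)-H_i(y))+(\phi_i(x)-\phi_i(y))\otimes H_i(y).
\]
The second term vanishes if $\rho(y)=0$. Otherwise, replacing $x$ by $y$ in the first factor of (\ref{eqAddr}) moves the vector by at most $C|x-y|/\rho(y)$. After that replacement, only scales with $2^{-s}\leq2/\rho(y)$ occur. For nonnegative unit vectors, the inequality $1-\prod c_a\leq\sum(1-c_a)$ on $[0,1]^\nu$ gives $|\bigotimes u_a-\bigotimes v_a|^2\leq\sum|u_a-v_a|^2$. Hence
\[
|\phi_i(x)-\phi_i(y)|^2\leq\frac C{\rho(y)^2}\Big(|x-y|^2+\sum_a\langle g_{i,a},x-y\rangle^2\Big).
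\]
Together with (\ref{eqBlock}), this yields
\begin{align}
|F_2(x)-F_2(y)|^2\leq C|x-y|^2+\frac Cm|\Gamma(x-y)|^2.\label{eqUp}
\end{align}

\medskip\noindent{\it Crossings.} If $\rho(x)=0$ or $\rho(y)=0$, then $F_2(x)-F_2(y)$ has no sign changes. Fix any other pair with $|x-y|\geq\rho(x)$, and fix $i$. Say that $x$ uses a word $(s,j_1,\ldots,j_a)$ if it is a prefix of an index in the support of $\phi_i(x)$. Let $Z_a$ count the words of this length used by both $x$ and $y$.

Below a word used by only one of the two points, $F_2(x)-F_2(y)$ has one sign. Each word, including the empty word, has at most four children used by either point. So the $i$th summand splits into at most
\[
4+4\sum_{a=0}^{\nu-1}Z_a+J_0bZ_\nu
\]
consecutive runs of one sign.

A shared first letter comes from a unique scale $s$ for $x$ and a unique scale $s'$ for $y$. The letter $j_a$ can then be shared only if the two arguments of $\psi$ in (\ref{eqAddr}) differ by less than $2$ modulo $32$. If $s\neq s'$, the shifts give this event probability $1/8$. If $s=s'$, the difference is normal with standard deviation $2^{6-s}|x-y|\geq32$, because $2^s<2\rho(x)$. By unimodality, its density modulo $32$ is at most $1/32$ plus the maximum of the normal density, and hence at most $1/16$. The event then has probability at most $1/4$.

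These events are independent over $a$, and at most two letters are shared in each position. Therefore $\E Z_a\leq2\cdot2^a\cdot4^{-a}$, and the expected number of runs is at most $20+4J_0$. Summing over $i$, the pair has at most $Cm$ expected crossings. The pairs in (\ref{eqNear}) have at most $Cmb^6$ crossings each. Thus $\crs(F_2)\leq Cm$ with probability at least $1/2$.

\medskip\noindent{\it Assembly.} The matrix $\Gamma$ has $m\nu\leq\min\{2d,Cm\log D\}$ rows. By Lemma \ref{lemGauss}, we can arrange both that $\crs(F_2)\leq Cm$ and that $\Gamma$ is $CD\sqrt m$-Lipschitz on a sublist $X'$ omitting at most a fraction $Cb^{-6}$ of $X$. By (\ref{eqLow}) and (\ref{eqUp}), the map $F_1\oplus F_2$ has distortion at most $CD$ on $X'$.

Rescale its restriction to $X'$, apply Lemma \ref{lemExt}, and concatenate the two resulting maps. This gives a plot of all of $X$ with distortion at most $CD$ and at most $Cmb^6$ coordinates. On $X'$ we have only appended zeros, so pairs within $X'$ contribute at most $Cm$ to the mean number of crossings. The other pairs contribute at most $Cb^{-6}\cdot Cmb^6$.
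\end{proof}

The remaining lemma improves the union bound $\sqrt{\log n}$ on the stretch of a Gaussian matrix, after a few points are discarded. The random walk in its proof is adapted from Lemma 2.1 of \cite{sj}, which treats a single Gaussian vector. The pruning of matchings goes back to \cite{arv}. We need many rows, all length scales at once, and a small exceptional set.

\begin{lemma}\label{lemGauss}
Let $X$ be a dataset with $d\leq A\log n$, and let $D\geq2$. Let $\Gamma$ be an $l\times d$ standard Gaussian matrix with $1\leq l\leq\min\{2d,\,A(1+d_*/D^2)\log D\}$. With probability at least $3/4$, the map $\Gamma$ is $C\sqrt{d_*+D^2}$-Lipschitz on a sublist omitting at most a fraction $Cd^{-6}$ of $X$. Here the constants depend only on $A$.
\end{lemma}

\begin{proof}
Choose $\beta=c/\sqrt d<1/2$ so that $\|\Gamma\|\leq1/\beta$ with probability at least $7/8$. This settles the case $d\leq d_*+D^2$. Otherwise $d_*=\log n/\log D$ and $D^2\leq A\log n$, so $l\leq C\log n/D$. Set
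\[
R=\lfloor D\rfloor,\qquad\alpha=n^{-1/D},\qquad t^2=\frac{64\left(\log n+R(l+\log(1/\alpha))\right)}{\log R}\leq Cd_*.
\]
Call a pair {\bf stretched} if $|\Gamma(x-y)|>t|x-y|$, and say that it has scale $j$ if $2^j\leq|x-y|<2^{j+1}$.

\medskip\noindent{\it One scale.} We claim that, within any fixed sublist $W$, a greedily chosen maximal matching of stretched pairs of scale $j$ has expected size at most $\alpha|W|$. Rescale so that $j=0$, and suppose otherwise. Repeatedly delete an entry that is matched with probability at most $\alpha$, along with its edges in all the matchings. Each deletion lowers the expected size by at most $\alpha$. We reach a nonempty sublist in which every entry $x$ is matched with probability $p(x)>\alpha$.

Draw $x_0$ with probability proportional to $p$. Given $x_{i-1}$, draw a fresh Gaussian matrix $\Gamma_i$ conditioned on $x_{i-1}$ being matched, and let $x_i$ be its partner. The law of $(x_{i-1},\Gamma_i,x_i)$ is symmetric in the two entries. So the chain is stationary and reversible, and $\E|x_i-x_0|^2\leq4i$.

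Let $\mathsf H$ denote entropy. The pairs $(x_i,\Gamma_i)$ and $(x_{i-1},\Gamma_i)$ determine each other, and $\Gamma_i$ is independent of $x_0$ given $x_{i-1}$. The mutual information of $x_0$ and $\Gamma_i$ given $x_i$ is therefore
\[
I_i=\mathsf H(x_0\mid x_i)-\mathsf H(x_0\mid x_{i-1}),\qquad\text{so}\qquad\sum_{i=1}^RI_i\leq\log n.
\]
Given $x_i$, the matrix $\Gamma_i$ is Gaussian conditioned on an event of probability greater than $\alpha$. So given $(x_0,x_i)$, its mean relative entropy with respect to the Gaussian law is at most $I_i+\log(1/\alpha)$. Given $(x_0,x_{i-1})$, it is at most $\log(1/\alpha)$.

For a fixed unit vector $v$ we have $\E e^{|\Gamma v|^2/4}=2^{l/2}$. By the variational formula for relative entropy, every unit vector $v$ determined by $(x_0,x_i)$, or by $(x_0,x_{i-1})$, satisfies
\[
\E|\Gamma_iv|^2\leq4\left(I_i+\log(1/\alpha)+l\right).
\]
Every step of the chain is stretched, so Cauchy--Schwarz gives
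\[
t\leq\E|\Gamma_i(x_i-x_0)|+\E|\Gamma_i(x_{i-1}-x_0)|\leq8\sqrt i\,\left(I_i+\log(1/\alpha)+l\right)^{1/2}.
\]
Square this, divide by $i$, and sum over $i\leq R$. Since $\sum_{i\leq R}1/i>\log R$, we contradict the definition of $t$. This proves the claim.

\medskip\noindent{\it All scales.} Let $B(x,r)$ denote a closed ball, and let $W_j$ consist of the entries with
\[
\mu(B(x,2^{j+3}))\geq2\mu(B(x,\beta2^j)).
\]
The measure of a ball about $x$ can double at most $\log_2n$ times. So each entry lies in at most $C\log n\log(2d)$ of the lists $W_j$.

Suppose $y,y'\notin W_j$ and $|y-y'|\leq2^{j+2}$. Their balls of radius $\beta2^j$ must intersect, since otherwise the center of the lighter one would lie in $W_j$. Hence $|y-y'|\leq2\beta2^j<2^j$. It follows that every pair of scale $j$ has an endpoint $x\in W_j$. It also follows that the entries outside $W_j$ that form a pair of scale $j$ with $x$, if there are any, lie within $2\beta2^j$ of a fixed one of them, say $y_0$.

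For each $j$, discard the endpoints of the maximal matching in $W_j$. Also discard each $x\in W_j$ for which $y_0$ exists and $|\Gamma(x-y_0)|>(t-2)2^j$. Since $t^2\geq64(l+\log(1/\alpha))$, the latter event has probability at most $2^{l/2}e^{-(t-2)^2/16}\leq\alpha$. If $\|\Gamma\|\leq1/\beta$, no stretched pair remains.

The expected discarded fraction is at most $C\alpha\log n\log(2d)$. This is at most $Cd^{-6}$, because $\alpha\leq\exp(-\sqrt{(\log n)/A})$ and $d\leq A\log n$. Markov's inequality completes the proof.
\end{proof}

\paragraph{Discussion} The curves in Theorem \ref{thmLarge} may coincide on intervals, but this hides no crossings. Replace the $j$th coordinate of each vector $v\in\R^q$ by
\[
v_j+\kappa v_{j-1}+\cdots+\kappa^{j-1}v_1+\kappa^jv_2+\cdots+\kappa^{j+q-2}v_q.
\]
For small $\kappa>0$, every zero in the difference of two distinct curves inherits a neighboring sign. Smoothing the steps on short intervals then gives curves that meet only where they cross. The crossing counts are unchanged, and the extra distortion is arbitrarily small.

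\section{Examples}

\subsection{Plots with bounded clutter}

By Theorem \ref{thmLarge}, every large dataset has a plot with $O(1)$ crossings per pair on average and distortion
\[
O\left(\sqrt{\min\{d,\;\log n/\log\log n\}}\right),
\]
and this order is optimal. A planar scatterplot of a high-dimensional dataset may need distortion at least $c\sqrt n$.

\subsection{Sparse embeddings}

Two vectors with $s$ and $s'$ nonzero coordinates cross at most $s+s'$ times. So every embedding of the dataset in Theorem \ref{thmSmall} into $\ell^2$ with distortion $1+\eps$ uses at least $cT(n,d,\eps)-1$ nonzero coordinates per point on average. The Johnson--Lindenstrauss bound thus remains optimal when the dimension is unlimited and only nonzero coordinates are counted.

\subsection{3D Andrews plots}

As in \cite{strawn}, suppose data points are drawn as graphs of functions in $L^2([0,1];\R^2)$, which the viewer may rotate about the $t$ axis. Placing two perpendicular views side by side gives a scalar plot with the same distortion and at most one extra crossing per pair. On our hard datasets, one of any two perpendicular views therefore shows at least $cK_2(n,d,D)-1$ crossings per pair on average.

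\section{Conclusion}

We have determined the mean number of crossings needed in $\Lt$ up to universal constants. These constants are large, and it would be useful to find a version of the plot in Theorem \ref{thmLarge} that helps at practical values of $d$.

The area between two curves is another distance that a viewer can judge. Theorem \ref{thmTool}(a) applies to it, but the proof of Theorem \ref{thmSmall} relies on inner products. We do not know the sharp dependence of $K_1(n,d,1+\eps)$ on $\eps$.

Finally, Theorem \ref{thmTool}(a) bounds the clutter of each individual dataset from below in terms of its low-dimensional embeddings with small average distortion. A converse for individual datasets would identify the data that admit unusually clean plots.

\end{document}
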